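# A Short Proof of the Variable Parameter Bound for Scheduling One Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vakhania's variable parameter theorem states that $1|r_j,q_j|C_{\max}$ can be solved in time $\nu!\,(n-\nu)\,O(n\log n)$, where $\nu$ is the number of emerging jobs. We give a short, self-contained proof from one interchange lemma, one invariant and a count of prefixes. Here $\nu$ counts the jobs that are emerging in the initial largest-delivery-time schedule, or in a schedule derived from it by activations and revisions. The original paper also uses $\nu$ for the number of jobs that its procedures label as emerging. We show that with this second count neither the bound nor its product refinement holds unless $\mathcal P=\mathcal{NP}$. We also give an $O(5^\mu n^2)$ algorithm, where $\mu$ is a related count that depends on the run.

## 1 Introduction

An instance of an $\mathcal{NP}$-hard problem may owe its difficulty to only a few of its objects. The variable parameter analysis of Vakhania [1] asks for an algorithm that discovers these objects and is exponential only in their number. Its main result concerns scheduling on one machine, where the objects are the *emerging jobs*: less urgent jobs that hold up a critical group of more urgent ones.

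The argument in [1] decomposes such groups recursively, sorts the jobs into four types, builds a partial schedule, and analyzes the reinsertion of the omitted jobs. Our proof needs none of these steps.

### 1.1 Scheduling problem

Each job $j$ of a set $J$ of $n$ jobs has a release time $r_j$, a processing time $p_j$ and a delivery time $q_j$, all non-negative integers. A *schedule* $S$ orders the jobs and gives them starting times $t_j(S)\ge r_j$. Job $j$ completes at $c_j(S)=t_j(S)+p_j$, and the next job may not start earlier than that. We minimize the *makespan*
$$C_{\max}(S)=\max_j\,\{c_j(S)+q_j\},$$
whose optimal value is $OPT$. With due dates $d_j=-q_j$, this is the minimization of maximum lateness.

We write $p(X)=\sum_{j\in X}p_j$ and count arithmetic operations at unit cost.

### 1.2 Earlier results

The problem is strongly $\mathcal{NP}$-hard [2]. McMahon and Florian [3] solve it by running the largest-delivery-time (LDT) heuristic of Jackson and Schrage, and branching on which less urgent job to postpone. Potts [4] repeats such postponements to obtain an approximation algorithm. Carlier [5] gives a sharper branching rule. Our Lemma 1 is the interchange argument behind these works. Erschler, Fontan, Merce and Roubellat [6] restrict the sequences to be examined in another way, using only the relative order of release times and due dates.

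The closest work is [1] and its precursor [7]. From [1] we take the terminology, and the plan of enumerating the orders of the emerging jobs and postponing jobs as each order dictates. We depart from it in three ways. Our schedules need not respect the order under examination. We restart whenever a new emerging job appears. Orders with a common prefix share their postponements.

### 1.3 Our contributions

**Theorem 1.1 (Exact algorithm).** *Problem $1|r_j,q_j|C_{\max}$ can be solved in time*
$$\nu!\,(n-\nu)\,O(n\log n),$$
*where $\nu$ is the number of jobs that are emerging in the initial LDT-schedule or in one derived from it by activations and revisions. These jobs need not be known in advance.*

This is Theorem 1.1 of [1], with emerging jobs understood as in Section 2 of that paper. Sections 2 and 3 below contain the definitions and the whole proof. The other two results are supplements.

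Section 3 of [1] identifies the emerging jobs with those that its procedures label as type (1.1) or type (1.2). Theorem 1 there replaces $\nu!$ by $\nu_{1.1}!\prod_K\nu_{1.2}(K)!$, a product over the label classes. We do not prove a bound in terms of these labels, because they can miss almost all emerging jobs.

**Theorem 1.2 (Labelled jobs).** *The problem is $\mathcal{NP}$-hard on instances in which the procedures of [1] assign type (1.1) or (1.2) to at most three jobs. Hence, unless $\mathcal P=\mathcal{NP}$, no exact algorithm meets either bound when only those jobs are counted.*

The last result is single-exponential, but in a parameter that depends on the run and that we do not claim is at most $\nu$. It restores the product bound once the labels are completed, under a condition on the class sizes (Corollary 1).

**Theorem 1.3 (Alternative runtime).** *There is an exact algorithm that starts from any set $E\subseteq J$ and adds to it only jobs that are weakly emerging (Section 2) in the LDT-schedules it constructs. It runs in time $O(5^\mu n^2)$, where $\mu$ is the final size of $E$.*

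## 2 Preliminaries

Let $\rho\ge r$ be a vector of modified release times. The *LDT-schedule* $S(\rho)$ is built job by job. At the first moment when the machine is free and some unscheduled job is released according to $\rho$, we start such a job with the largest delivery time, breaking ties by index. This takes $O(n\log n)$ time and gives a schedule of the original instance. The *initial* LDT-schedule is $S(r)$.

Fix $S=S(\rho)$. A job $a$ opens a new *block* if $\rho_j\ge t_a(S)$ for $j=a$ and for all later jobs $j$. The first job opens a block, and so does every job that follows idle time.

Cut each block into maximal runs of non-increasing delivery times. In the first run that contains a job attaining the makespan, the last such job is the *overflow job* $o$. The *kernel* $K$ is the part of that run up to and including $o$. Let $B\supseteq K$ be the part of the block up to and including $o$, and let $t_B$ be its starting time. Then
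$$c_o(S)=t_B+p(B),\qquad \rho_j\ge t_B\quad\text{for all } j\in B. \tag{1}$$
The *delay* of the kernel is $\delta=c_o(S)-p(K)-\min_{j\in K}\rho_j$.

A job $e\in B$ is *weakly emerging* if $q_e<q_o$. It is *emerging* if, in addition, $p_e+q_e<q_o+\delta$. These are the definition of [1] and its strengthening in Lemma 1 there, except that we do not count jobs scheduled after the kernel.

A weakly emerging job $e$ was started ahead of all jobs of $K$, although each of them has a larger delivery time. So none of them had been released:
$$\rho_e\le t_e(S)<\rho_j\quad\text{for all } j\in K. \tag{2}$$

### 2.1 Alternative LDT-schedules

To *activate* an emerging job $e$ is to set $\rho_e:=\max_{j\in K}\rho_j$. By (2), this strictly increases $\rho_e$. To *revise* a job $e$ is to set $\rho_e:=r_e$. Starting from $r$, both operations keep every entry of $\rho$ among the original release times.

The parameter $\nu$ is the number of jobs that are emerging in $S(\rho)$ for some $\rho$ obtained from $r$ by zero or more activations and revisions, in any order. It depends only on the instance. A job with the largest delivery time is never emerging, so $\nu<n$.

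**Lemma 1.** *Let $S=S(\rho)$, and let $S^*$ be a schedule of smaller makespan with $t_j(S^*)\ge\rho_j$ for all $j\in B$. Let $e$ be the job of $B$ that comes last in $S^*$. Then $e$ is emerging in $S$, and $t_e(S^*)\ge\max_{j\in K}\rho_j$.*

*Proof.* By (1), $c_e(S^*)\ge t_B+p(B)=c_o(S)$. Since $S^*$ has the smaller makespan,
$$c_e(S^*)+q_e<c_o(S)+q_o. \tag{3}$$
Hence $q_e<q_o$. Thus $e\notin K$, and $e$ follows all of $K$ in $S^*$. This gives $t_e(S^*)\ge\max_{j\in K}\rho_j$, and also
$$c_e(S^*)\ge\min_{j\in K}\rho_j+p(K)+p_e=c_o(S)-\delta+p_e.$$
Substituting in (3) yields $p_e+q_e<q_o+\delta$. ∎

**Example.** Let jobs 1, 2, 3 have $(r,p,q)=(0,4,0),(1,2,6),(2,1,6)$. The initial schedule has order $1,2,3$, makespan 13, kernel $(2,3)$ and delay 3. Job 1 is emerging. Its activation gives the order $2,3,1$, with the optimal makespan 10.

## 3 Implicit enumeration algorithm

Lemma 1 tells us which job to activate, provided we know the order of the emerging jobs in a better schedule. The algorithm tries every order.

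It keeps the set $E$ of emerging jobs found so far, initially empty, and works in rounds.

> **Round.** Set $\rho:=r$. For each permutation $\pi$ of $E$, in lexicographic order:
>
> 1. Unless $\pi$ is the first permutation, revise every job of $E$ outside the longest common prefix of $\pi$ and the preceding permutation.
> 2. Construct $S=S(\rho)$.
> 3. If $S$ has an emerging job outside $E$, add one such job to $E$, abandon this round and start a new one.
> 4. If $B\cap E\ne\emptyset$ and its last job in the order $\pi$ is emerging, activate that job and return to step 2. Otherwise go to the next permutation.
>
> When a round is completed, output the best schedule constructed.

The empty set has one permutation. Only activations and revisions are used, so $|E|\le\nu$ throughout.

**Lemma 2.** *A round with $|E|=k$ constructs at most $3n\,k!$ schedules.*

*Proof.* Charge an activation of job $e$ to the prefix of the current permutation that ends with $e$. The permutations with a given prefix are consecutive, and the jobs of that prefix are not revised in passing from one of them to the next. Each activation moves $\rho_e$ up to another original release time. So each prefix is charged at most $n-1$ times.

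There are $\sum_{i=1}^k k!/(k-i)!<3\,k!$ non-empty prefixes. Every execution of step 2 is either the first for its permutation or follows an activation. The total is at most $k!+3(n-1)\,k!\le 3n\,k!$. ∎

In particular, the algorithm terminates.

**Lemma 3.** *The output is optimal.*

*Proof.* Suppose that a schedule $S^*$ is better than every schedule constructed. Consider the last round, in which all emerging jobs encountered lie in $E$. Let $\pi^*$ be the order of $E$ in $S^*$. Call a job *safe* if it lies outside $E$ or in the longest common prefix of $\pi^*$ and the current permutation $\pi$. We show that, at every execution of step 2,
$$\rho_j\le t_j(S^*)\quad\text{for all safe jobs } j. \tag{4}$$
We use the following fact.

$(*)$ *If (4) holds and all jobs of $B$ are safe, then step 4 performs an activation, and (4) holds afterwards.*

Indeed, by Lemma 1 the job $e$ of $B$ that comes last in $S^*$ is emerging, so $e\in E$. Since $\pi$ and $\pi^*$ agree on $B\cap E$, job $e$ is the last job of $B\cap E$ in $\pi$. Step 4 therefore activates $e$. By Lemma 1, the new value of $\rho_e$ is at most $t_e(S^*)$.

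Now (4) holds at the start of the round, when $\rho=r$.

Step 1 preserves (4). A revised job has $\rho_j=r_j$. A safe job of $E$ that is not revised lies in a prefix shared by $\pi^*$, $\pi$ and the preceding permutation, so it was already safe.

Step 4 preserves (4). If the activated job is not safe, there is nothing to check. If it is safe, then so are its predecessors in $\pi$, and hence all jobs of $B$. Then $(*)$ applies.

Eventually $\pi=\pi^*$, and every job is safe. By $(*)$ the algorithm then activates jobs forever, contradicting Lemma 2. ∎

*Proof of Theorem 1.1.* Since $\sum_{i=0}^k i!\le 2\,k!$, the rounds with $|E|\le k$ construct at most $6n\,k!$ schedules, at a cost of $O(n\log n)$ each. By Lemma 3, the problem is solved in time $\nu!\,n\,O(n\log n)$. This is the stated bound when $\nu\le n/2$.

To obtain the factor $n-\nu$ for larger $\nu$ too, stop the enumeration if $|E|$ ever exceeds $n/2$, and use the standard recursion over subsets [8] instead. An optimal schedule with all jobs started as early as their order allows shows that $OPT$ is one of at most $n^22^n$ numbers $r_i+p(X)+q_j$, where $i,j\in J$ and $X\subseteq J$.

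For each such number $T$, let $f(X)$ be the earliest time at which the jobs of $X$ can all be completed with makespan at most $T$. Then $f(\emptyset)=0$, and $f(X)$ is the minimum of
$$\max\{f(X\setminus\{j\}),\,r_j\}+p_j$$
over those $j\in X$ for which this value is at most $T-q_j$. If there is no such $j$, then $f(X)=\infty$. The least $T$ with $f(J)<\infty$ gives an optimal schedule, in total time $O(n^34^n)$.

If $\nu>n/2$, this time is $O(\nu!)$. Also, the preceding enumeration constructs at most $6n\lfloor n/2\rfloor!\le 12\nu\,(\nu-1)!=12\,\nu!$ schedules. Since $n-\nu\ge1$, the bound holds in this case as well. ∎

## 4 Labelled jobs and emerging jobs

We recall what we need about the labels of [1, Section 3].

*Stage 0* takes a kernel of the current LDT-schedule that is delayed by a less urgent job. It assigns type (1.1) to the jobs $e$ released before all kernel jobs that satisfy $q_e<q_o-\max\{0,p_e-\delta\}$. This is the rule in the pseudocode. The text has $q_e<q_o-p_e$, and we cover both. Type (1.2) goes to the kernel jobs that move to an earlier position when the kernel is scheduled alone. Jobs of these two types are removed, and the process repeats until no kernel is delayed in this way. The remaining kernel jobs have type (2), and all other jobs have type (4).

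*Stage 1* reinserts the removed jobs, shifting the others to the right. It assigns new labels, or reorders the other jobs, only if a kernel contains a job of type (4).

*Proof of Theorem 1.2.* We reduce from the $\mathcal{NP}$-complete problem PARTITION [2]: given positive integers $a_1,\dots,a_s$ with $s\ge2$ and sum $2H$, decide whether some of them sum to $H$. Create the following jobs.

| job | $r$ | $p$ | $q$ |
|---|---|---|---|
| $x_i$, $1\le i\le s$ | $0$ | $a_i$ | $4$ |
| $e$ | $0$ | $2$ | $1$ |
| $l$ | $0$ | $H+5$ | $0$ |
| $v$ | $2H+5$ | $H+1$ | $4$ |
| $u$ | $3H+6$ | $1$ | $H+4$ |

*Hardness.* Suppose a schedule has makespan at most $4H+11$. Then $u$ occupies $[3H+6,3H+7]$. Both $l$ and $v$ precede $u$, since placing either after it gives makespan at least $4H+12$. This leaves at most $H$ time units for the jobs $x_i$ before $u$. Their delivery time leaves at most $H$ units for them after $u$. So they split into two sets of length $H$.

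Conversely, given two such sets $X_1,X_2$, the order $X_1,l,v,u,X_2,e$ has makespan $4H+11$.

*Labels at stage 0.* The initial LDT-schedule has order $x_1,\dots,x_s,e,l,u,v$. Its makespan $4H+13$ is attained only by $v$, its kernel is $(u,v)$, and $\delta=H+2$. Job $e$ receives type (1.1) under both rules, job $l$ under the first rule only, and no $x_i$ under either. Job $v$ receives type (1.2).

After the removals, the jobs $x_i$ and possibly $l$ finish by time $3H+5$. Job $u$ then starts at its release time and forms the only kernel. Stage 0 ends with all jobs of type (4) before $u$.

*Labels at stage 1.* Job $u$ has a strictly larger delivery time than every other job. So no job before $u$ attains the makespan, and no non-increasing run contains both $u$ and an earlier job. Hence no job before $u$ lies in a kernel. Reinsertion keeps the jobs of type (4) before $u$, so no new label is ever assigned.

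Thus only $e$, $l$ and $v$ can receive type (1.1) or (1.2). Either bound, taken in terms of these labels, would decide PARTITION in polynomial time. ∎

The jobs $x_i$ are nevertheless emerging after a single activation. Activating $e$ in the initial schedule gives the order $x_1,\dots,x_s,l,v,u,e$. This is one block, with kernel $(u)$ and $\delta=H$, and every $x_i$ is emerging because $a_i<2H$. The parameter of Theorem 1.1 counts them.

## 5 An alternative time complexity

Here a bottleneck path computation replaces the permutations. Let $\tau_1<\dots<\tau_m$ be the distinct original release times, and fix $E\subseteq J$. Call $\rho\ge r$ *admissible* if all its entries are among the $\tau_i$ and $\rho_j=r_j$ for $j\notin E$.

Given an admissible $\rho$, call $\tau_i$ *clear* if, in $S(\rho)$, no work of the jobs with $\rho_j<\tau_i$ remains at time $\tau_i$. For a job $v$, let $b(v)$ be the latest clear $\tau_i\le\rho_v$. It exists because $\tau_1$ is clear. Let $W(v)$ consist of the jobs $j$ with $\rho_j\ge b(v)$ such that either $q_j\ge q_v$, or $j\in E$ and $\rho_j<\rho_v$. Put
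$$\lambda(\rho)=\max_{v\in J}\,\{b(v)+p(W(v))+q_v\}.$$
This adapts the classical lower bound of [5] that adds a release time, a total length and a delivery time.

**Lemma 4.** *(i) Some admissible $\rho$ has $\lambda(\rho)\le OPT$. (ii) If $\rho$ is admissible and all weakly emerging jobs of $S(\rho)$ lie in $E$, then $C_{\max}(S(\rho))\le\lambda(\rho)$.*

*Proof.* (i) Take an optimal schedule $S^*$. For $e\in E$, let $\rho_e$ be the largest $\tau_i\le t_e(S^*)$. Fix a job $v$. All jobs of $W(v)$ start at or after $b(v)$ in $S^*$. A job $j\in E$ with $\rho_j<\rho_v$ has $t_j(S^*)<\rho_v$, so it precedes $v$. Since $v\in W(v)$, the last job of $W(v)$ in $S^*$ has delivery time at least $q_v$. Hence $OPT\ge b(v)+p(W(v))+q_v$.

(ii) The time $t_B$ is a clear release time with $t_B\le\rho_o$, so $t_B\le b(o)$. The interval $[b(o),c_o]$ is therefore filled by jobs $j\in B$ with $\rho_j\ge b(o)$. Each of them has $q_j\ge q_o$, or else lies in $E$ and has $\rho_j<\rho_o$ by (2). So they all lie in $W(o)$, and $c_o+q_o\le\lambda(\rho)$. ∎

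**Lemma 5.** *An admissible $\rho$ minimizing $\lambda$ can be found in time $O(5^kn^2)$, where $k=|E|$.*

*Proof.* For $i=1,\dots,m$ in turn, we choose the set $D$ of jobs $e\in E$ with $\rho_e=\tau_i$. The state before this choice is $(i,h,A,A')$, where $\tau_h$ is the latest clear time up to $\tau_i$, and
$$A=\{e\in E:\rho_e<\tau_h\},\qquad A'=\{e\in E:\tau_h\le\rho_e<\tau_i\}.$$
The initial state is $(1,1,\emptyset,\emptyset)$. A state has one outgoing arc for each $D\subseteq E\setminus(A\cup A')$ whose jobs have $r_e\le\tau_i$. For $i=m$, the set $D$ must contain all remaining jobs of $E$, and the arc leads to a sink.

An LDT-schedule is never idle while a job waits. So $\tau_{i+1}$ is clear exactly when
$$\tau_h+p(\{j:\tau_h\le\rho_j\le\tau_i\})\le\tau_{i+1}.$$
Hence the state and $D$ determine the next state.

They also determine the term of $\lambda$ for every job $v$ with $\rho_v=\tau_i$. We have $b(v)=\tau_h$, and $W(v)$ is the disjoint union of
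$$A',\qquad \{j\in E\setminus(A\cup A'):q_j\ge q_v\},\qquad \{j\notin E:r_j\ge\tau_h,\ q_j\ge q_v\}.$$
Give the arc the largest of these terms as its weight, or $0$ if there is none. Admissible vectors now correspond to paths from the initial state to the sink, and $\lambda$ is the largest weight on the path. One pass through this acyclic graph minimizes it.

The required sums over jobs outside $E$ can be tabulated in $O(n^2)$ time. Each term and each next state then costs $O(k+1)$. There are at most $4^kn$ choices of $(h,A,A',D)$. For each, the number of arcs and terms, summed over $i$, is $O((k+1)n)$. The total time is $O(4^k(k+1)^2n^2)=O(5^kn^2)$. ∎

*Proof of Theorem 1.3.* Minimize $\lambda$ and construct $S(\rho)$. If it has a weakly emerging job outside $E$, add that job to $E$ and repeat. Otherwise Lemma 4 gives $C_{\max}(S(\rho))\le\lambda(\rho)\le OPT$. The costs in Lemma 5 sum to $O(5^\mu n^2)$. ∎

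**Corollary 1.** *Suppose that $\mu<n$ and that the final set $E$ is divided into classes of sizes $\mu_0,\mu_1,\dots,\mu_g$, with $g\le\mu_0$. Then the runtime is $\mu_0!\,\mu_1!\cdots\mu_g!\,(n-\mu)\,O(n)$.*

*Proof.* We have $n\le(\mu+1)(n-\mu)\le2^\mu(n-\mu)$, so the runtime is $10^\mu(n-\mu)\,O(n)$. With $c=\exp(10)$, we have $10^x\le c\,x!$ for every integer $x\ge0$. Therefore
$$10^\mu\le(10c)^{\mu_0}\,\mu_1!\cdots\mu_g!=O(\mu_0!\,\mu_1!\cdots\mu_g!).\qquad∎$$

In particular, start from the jobs of types (1.1) and (1.2) found at stage 0 of [1], and give type (1.1) to every job added later. The product bound of [1] then holds for the completed labels, provided some job remains outside $E$ and the kernels of stage 0 do not outnumber the jobs of type (1.1).

## 6 Conclusion

The factorial bound rests on two facts. The order of the emerging jobs in a better schedule determines a valid activation, and that activation stays valid for all orders with the same prefix. The parameter has to count emerging jobs that appear only after an activation, which the labels of [1] can miss. We leave open whether a single-exponential bound holds for $\nu$ itself.
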